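# Random deep neural networks are as complex as their architecture allows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Kolmogorov complexity of the classifier of $n$-bit strings generated by a random deep ReLU network of finite width. For any fixed depth and any hidden widths between $n$ and $2^{o(n)}$, a network with $W$ Gaussian parameters generates with high probability a classifier of complexity $(1+o(1))\,nW$. To leading order, no choice of the parameters produces a more complex classifier. If errors are allowed on a fraction $\varepsilon\ge2^{-n}$ of the inputs, where $\varepsilon$ is smaller than every inverse power of $W$, the complexity is $(1+o(1))\,W\log_2(1/\varepsilon)$, which is again maximal. Hence the classifiers that are simpler than the architecture's maximum by any constant factor have vanishing total prior probability. At infinite width, the expected complexity is within a polynomial factor of the length $2^n$ of the truth table.

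## 1 Introduction

A neural network with random parameters induces a probability distribution over functions. This distribution is the prior of Bayesian deep learning and a natural reference measure for PAC-Bayesian generalization bounds. Valle-Pérez, Camargo and Louis [1] proposed that it strongly favors functions of low Kolmogorov complexity, and that this preference explains why deep networks generalize. The numerical evidence comes largely from the Lempel-Ziv complexity of classifiers of short bit strings [1, 2].

De Palma, Kiani and Lloyd [3] proved a geometric form of this bias. In the Gaussian process limit, changing the classification of a given $n$-bit string takes at least on the order of $\sqrt{n/\ln n}$ chosen bit flips, or on the order of $n$ random ones. They argued that classifiers with this property have low Kolmogorov complexity, but did not determine how low.

A finite network has few parameters, so every classifier it computes has a short description. The question about the prior is therefore whether a *typical* classifier is simpler than the parameter count already forces it to be.

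### 1.1 Our contribution

We prove that, to leading order, it is not. Consider a ReLU network of fixed depth with $W$ Gaussian parameters and hidden widths between $n$ and $2^{o(n)}$.

- With high probability, its classifier has Kolmogorov complexity $(1+o(1))\,nW$, which is asymptotically the maximum over all values of the parameters. The same conclusion holds for approximate descriptions, at every superpolynomially small error (Theorem 1).
- With high probability, the generated classifier has prior probability $|\mathcal F|^{-1+o(1)}$, where $\mathcal F$ is the set of all classifiers that the architecture can compute (Corollary 1).
- With high probability, no ReLU network of bounded depth with $0.99\,W$ real parameters computes the same classifier (Corollary 2).

For example, the networks used in the experiments of [3] have two hidden layers of width $n$, and their classifiers have complexity $(2+o(1))\,n^3$. We complement these results with a bound that holds for arbitrarily large widths, including the Gaussian process limit (Theorem 2).

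The proof of Theorem 1 does not use the Gaussian process approximation. Its main step shows that the truth table locally determines all but a small fraction of the weights, in every hidden layer, to exponential precision.

### 1.2 Further related works

Rigorous results on the prior include a bias towards imbalanced classifiers [4], lower bounds on the prior mass of functions computed by small networks [5, 6], and upper bounds on the information content of a labeling at infinite width [7]. These results are compatible with ours: an individual simple function can be far more likely than an individual complex one, while the simple functions together are unlikely. At constant error, random networks can be approximated by low-degree polynomials [8], so a restriction on the error in our theorems is needed.

Zuev [9] proved that there are $2^{(1+o(1))n^2}$ linear threshold functions. Baldi and Vershynin [10] determined $\log|\mathcal F|$ for deep threshold networks up to a constant factor, and asymptotically for one hidden layer. Such counts do not say where the Gaussian measure lies. Our upper bound combines the layerwise counting of [11] with a standard reduction from real algebraic geometry [12].

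The idea that the kinks of a ReLU network reveal its weights comes from the literature on identifiability [13]. Grillo and Montúfar [14] proved that nearly all architectures have an open set of identifiable parameters, and Carlini et al. [15] extract weights from labels by querying points where a kink meets the classification boundary. These works use continuous inputs. Here the inputs are bit strings, and we need quantitative bounds that hold with high probability as the network grows. The matrix concentration step in Theorem 2 is related to the analysis of the tangent kernel in [16].

## 2 Setup

Fix the number $L\ge1$ of hidden layers and constants $\sigma_w>0$ and $\sigma_b\ge0$. The layers have widths $n_0=n,n_1,\dots,n_L,n_{L+1}=1$, and we always assume $n_1,\dots,n_L\ge n$. Let $X=\{-1,1\}^n$ and $\tau(t)=\max(t,0)$.

Each neuron $u$ of layer $l$ has a parameter vector $\theta_u\in\mathbb R^{n_{l-1}+1}$. For $x\in X$, define
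$$
H_0(x)=\Big(\frac{\sigma_wx}{\sqrt n},\,\sigma_b\Big),\qquad z_u(x)=\theta_u\cdot H_{l-1}(x),\qquad H_l(x)=\Big(\Big(\frac{\sigma_w\tau(z_u(x))}{\sqrt{n_l}}\Big)_{u\text{ in layer }l},\,\sigma_b\Big).
$$
The output is $\phi(x)=\theta_{\rm out}\cdot H_L(x)$. The classifier $\psi=\psi_\theta$ equals $1$ where $\phi>0$ and $-1$ elsewhere. The full parameter vector $\theta$ has dimension
$$
W=\sum_{l=1}^{L+1}n_l(n_{l-1}+1)
$$
and is standard Gaussian. Thus the weights have variance $\sigma_w^2/n_{l-1}$ and the biases have variance $\sigma_b^2$, as in [3]. We write $P(f)=\mathbb P(\psi=f)$, and $\mathcal F$ for the set of classifiers obtainable with arbitrary real weights and biases.

Let $K(f)$ be the prefix Kolmogorov complexity of the truth table of $f$, given the architecture. Let $d(f,f')$ be the fraction of strings on which $f$ and $f'$ differ, and put
$$
K_\varepsilon(f)=\min\{K(f'):d(f,f')\le\varepsilon\}.
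$$

Throughout, $\log$ is in base two, $n$ is large, and "with high probability" means with probability $1-o(1)$ as $n\to\infty$. Positive constants $c,C$ do not depend on $n$ or on the widths.

## 3 Theoretical results

### 3.1 Complexity of a random classifier

The following is our main result. It is proved, with its corollaries, in Appendix B.

**Theorem 1 (maximal complexity).** *Let $\varepsilon=\varepsilon_n\in[2^{-n},1)$ satisfy $\log W=o(\log(1/\varepsilon))$.*

*(i) Every $f\in\mathcal F$ has $K_\varepsilon(f)\le W\log(1/\varepsilon)+O(W\log W)$.*

*(ii) For every fixed $\gamma>0$ there is an event $\mathcal G$ of probability $1-o(1)$ such that, for every $f:X\to\{-1,1\}$,*
$$
\mathbb P\big(\mathcal G\text{ and }d(\psi,f)\le\varepsilon\big)\le\varepsilon^{(1-\gamma)W}.
$$

*In particular,*
$$
\frac{K_\varepsilon(\psi)}{W\log(1/\varepsilon)}\longrightarrow1\qquad\text{in probability.}
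$$

Part (ii) is independent of the description language. It says that any family of at most $\varepsilon^{-(1-2\gamma)W}$ classifiers, chosen in advance, is unlikely to contain an $\varepsilon$-approximation of $\psi$.

**Corollary 1 (equipartition).** *If $\log W=o(n)$, then*
$$
\frac{\log|\mathcal F|}{nW},\qquad\frac{K(\psi)}{nW},\qquad\frac{-\log P(\psi)}{nW}
$$
*all tend to $1$, the last two in probability.*

The quantity $-\log P(f)$ is the complexity term of the Occam, or PAC-Bayesian, bound for a deterministic classifier $f$. Even when $f$ is drawn from $P$ itself, this term agrees to leading order with that of the uniform prior on $\mathcal F$.

**Corollary 2 (no smaller network).** *Under the assumptions of Theorem 1, fix $\gamma\in(0,1)$ and $L'$. With high probability, no feed-forward ReLU network of depth at most $L'$, with arbitrary connections and at most $(1-\gamma)W$ real parameters, computes a classifier within distance $\varepsilon$ of $\psi$. Here each connection has a weight and each neuron has a bias.*

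### 3.2 Arbitrary width

The next theorem gives up the leading constant, but allows larger errors and removes the upper limit on the widths. It is proved in Appendix C.

**Theorem 2 (arbitrary width).** *Let $m=\min(n_{L-1}n_L,\,2^{n-1})$. For $0\le\varepsilon\le(\log m)^{-12}$,*
$$
\mathbb E\,K_\varepsilon(\psi)\ge\frac{c\,m}{(\log m)^{11}}.
$$
*The same bound holds in the infinite-width limit, with $m=2^{n-1}$.*

For nondecreasing hidden widths, $m$ is of order $\min(W,2^n)$. In particular, the robust classifiers of [3] have expected complexity at least $c\,2^n/n^{11}$.

### 3.3 Heuristic argument

The hypersurfaces $\{\theta:\phi(x)=0\}$, one for each string, cut the parameter space into cells. Up to polynomial factors, moving $\theta$ by $\varepsilon$ in a typical direction changes a fraction $\varepsilon$ of the labels. If this held in every direction, the parameters that approximate a given classifier would locally have volume about $\varepsilon^W$. It fails in some directions, such as those that rescale a neuron, so we must show that these are few.

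The derivative of $\phi$ in a direction $v$ jumps when a neuron $u$ switches on, and the jump is proportional to the derivative of $z_u$ in that direction. If $v$ does not move the classification boundary, all these jumps should vanish on the boundary. This constrains the first layer of $v$, then the second, and so on.

On bit strings we cannot cross one kink at a time, since a single flip switches many neurons. Instead we compare two *sets* of strings near the boundary: those where $z_u$ is slightly positive and those where it is slightly negative. We prove that the two sets have nearly the same statistics, apart from the state of $u$. Subtracting their averages isolates the jump.

## 4 Conclusions

A random ReLU network of fixed depth and subexponential width at least $n$ generates a classifier with $(1+o(1))\,n$ bits of complexity per parameter, the largest possible amount. To leading order, the short description of a typical classifier is due entirely to the parameter count. An account of generalization based on simplicity must therefore rely on something else, such as coarse approximation or the large individual weights that the prior gives to atypical simple targets.

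Our results are asymptotic and make no prediction for the small input lengths used in numerical studies. The leading constant for exponential widths, for polynomially small errors and for smooth activation functions remains open.

## Appendix A. Geometry of the hidden layers

We write $\langle\cdot\rangle$ for the average over $X$. A neuron $u$ is *active* at $x$ if $z_u(x)>0$. All derivatives are taken with the states, active or inactive, held fixed.

For a hidden neuron $u$ of layer $l$ and for $j\ge l$, let $J_{u,j}(x)$ be the derivative of $H_j(x)$ with respect to $\tau(z_u(x))$. In particular, $J_{u,l}=\sigma_we_u/\sqrt{n_l}$, where $e_u$ is a coordinate vector.

**Lemma 1 (regular strings).** *Fix $\alpha\in(0,1)$. There are random sets $X=X_0\supseteq\dots\supseteq X_L$, with $X_l$ determined by the first $l$ layers, such that $\mathbb P(x\notin X_L)\le C2^{-(1-\alpha)n}$ for every $x$, and, for $x\in X_l$ and $y\in X$,*
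$$
c\le|H_l(x)|\le C,\qquad\operatorname{dist}(H_l(x),\mathbb RH_l(y))\ge c\sqrt{1-(x\cdot y/n)^2}.\tag{1}
$$
*If $W\le2^n$, we may also require, for $x\in X_L$ and every hidden neuron $u$, say of layer $l$,*
$$
\operatorname{dist}(J_{u,L}(x),\mathbb RH_L(x))\ge c\operatorname{dist}(J_{u,l}(x),\mathbb RH_l(x)).\tag{2}
$$

*Proof.* The bounds (1) hold for $l=0$. Condition on the first $l-1$ layers and let $x\in X_{l-1}$. Choose $p\in(0,1/2)$ with binary entropy at most $\alpha$, and put $k=\lceil pn_l\rceil$. Except with probability $C2^{-(1-\alpha)n_l}$, at least $k$ neurons of layer $l$ are active at $x$ and $|H_l(x)|\le C$. This follows from the binomial and chi-squared tail bounds.

Consider the quantities $|H(x)|$ and $\operatorname{dist}(H(x),\mathbb RH(y))$ for $y\in X$. If $W\le2^n$, consider also $\operatorname{dist}(J_u(x),\mathbb RH(x))$ for $u$ in an earlier layer. At layer $l-1$, each has the form $D=\operatorname{dist}(a,\mathbb Rb)$, with $b=0$ in the first case.

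Fix a set $A$ of $k$ neurons of layer $l$. If they are all active at $x$, the next value of $a$, restricted to $A$, is $(\sigma_w\theta_w\cdot a/\sqrt{n_l})_{w\in A}$. The next value of $b$ is determined by the numbers $\theta_w\cdot b$. Given these numbers, the variables $\theta_w\cdot a$ are independent Gaussians with standard deviation $D$. Bounding the Gaussian density by its maximum, the restricted vector is at distance less than $c_0D$ from any given line with probability at most $(Cc_0)^{k-1}$. For a small constant $c_0$, this is at most $16^{-n_l}$.

Take a union bound over at most $2^{n_l}$ sets $A$ and $3\cdot2^n$ quantities. Let $X_l$ consist of the $x\in X_{l-1}$ for which $|H_l(x)|\le C$ and each quantity is at least $c_0$ times its previous value. ∎

By (1), on the event $x\in X_{l-1}$, the preactivations of layer $l$ are conditionally independent with bounded densities. Integrating the later neuron first gives, for distinct neurons $u,u'$ and integrable functions $k,k'$,
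$$
\mathbb E\langle1_{X_L}|k(z_u)|\rangle\le C\|k\|_1,\qquad\mathbb E\langle1_{X_L}|k(z_u)k'(z_{u'})|\rangle\le C\|k\|_1\|k'\|_1.\tag{3}
$$

For the rest of this appendix, assume $\log W=o(n)$. A quantity is *negligible* if it is eventually smaller than every fixed power of $1/W$. With high probability $|\theta|\le2\sqrt W$, and then $|H_l(x)|\le W^{O(1)}$ for all $x$ and $l$.

The next lemma is the usual concentration of the layer kernels [17].

**Lemma 2 (overlaps).** *For $0\le l\le L$ there are constants $Q_l>Q'_l\ge0$ such that, with high probability, all but a negligible fraction of the pairs $(x,y)$ satisfy, uniformly,*
$$
|H_l(x)|^2=Q_l+o(1),\qquad H_l(x)\cdot H_l(y)=Q'_l+o(1).
$$

*Proof.* Put $Q_0=\sigma_w^2+\sigma_b^2$ and $Q'_0=\sigma_b^2$. For centered jointly Gaussian $Z,Z'$ with variances $Q_{l-1}$ and covariance $Q'_{l-1}$, put
$$
Q_l=\sigma_b^2+\sigma_w^2\mathbb E\tau(Z)^2,\qquad Q'_l=\sigma_b^2+\sigma_w^2\mathbb E\tau(Z)\tau(Z').
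$$
Then $Q_l-Q'_l=\frac12\sigma_w^2\mathbb E(\tau(Z)-\tau(Z'))^2>0$.

Let $x,y$ be independent and uniform. The recursion is continuous in the covariance matrix. Hoeffding's inequality at the input and Bernstein's inequality at each layer therefore show that an error larger than a fixed $t>0$ has probability at most $Ce^{-c(t)n}$. Since $\log W=o(n)$, this stays negligible if $t\to0$ slowly enough. Apply Markov's inequality to the fraction of bad pairs. ∎

Let $N(B,\lambda)$ be the number of eigenvalues of a symmetric matrix $B$ that are at least $\lambda$. Restricting an average to the strings near the kink of a later neuron loses few such eigenvalues.

**Lemma 3 (slicing).** *Let $u$ be a neuron of layer $l+1$, where $0\le l\le L$. Let $A(x)$ be positive semidefinite $D\times D$ matrices determined by the first $l$ layers, and let $\chi$ be a probability density supported in $[-1/W,1/W]$. Suppose that $\operatorname{tr}A(x)$, $\|\chi\|_\infty$ and $1/\lambda$ are bounded by a fixed power of $W$. Then, uniformly in $u$ and $A$,*
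$$
\mathbb EN\big(\langle\chi(z_u)A\rangle,\lambda/W\big)\ge\mathbb EN(\langle A\rangle,\lambda)-o(D).
$$

*Proof.* Condition on a realization of the first $l$ layers for which Lemma 2 holds and $H=H_l$ is bounded by $W^{O(1)}$. Let the columns of $R$ be orthonormal eigenvectors of $\langle A\rangle$ with eigenvalue at least $\lambda$, each divided by the square root of its eigenvalue. Then $\tilde A=R^{\mathsf T}AR$ satisfies $\langle\tilde A\rangle=\mathrm{Id}$, and $\|R\|^2\le1/\lambda$.

Put $e=\langle H\rangle/|\langle H\rangle|$ if $Q'_l>0$, and $e=0$ otherwise. Let $H^\perp=H-(e\cdot H)e$. By Lemma 2, outside a negligible fraction of pairs,
$$
e\cdot H(x)=\sqrt{Q'_l}+o(1),\quad|H^\perp(x)|^2=Q_l-Q'_l+o(1),\quad H^\perp(x)\cdot H^\perp(y)=o(1),
$$
and the same holds with $x$ and $y$ exchanged.

Fix $T$ and condition also on $\zeta=\theta_u\cdot e$, with $|\zeta|\le T$. For these pairs, the density of $(z_u(x),z_u(y))$ converges uniformly to that of two independent $\mathcal N(\sqrt{Q'_l}\,\zeta,\,Q_l-Q'_l)$ variables. Let $p\ge c(T)>0$ be the density of this normal law at zero. Then
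$$
\Gamma(x,y)=\mathbb E\big[(\chi(z_u(x))-p)(\chi(z_u(y))-p)\big]
$$
is $o(1)$ on these pairs and at most $W^{O(1)}$ in absolute value on the others. The numbers $\operatorname{tr}(\tilde A(x)\tilde A(y))$ are nonnegative, are at most $W^{O(1)}$, and have average at most $D$. Hence
$$
\mathbb E\big\|\langle\chi(z_u)\tilde A\rangle-p\,\mathrm{Id}\big\|_{\rm HS}^2=4^{-n}\sum_{x,y}\Gamma(x,y)\operatorname{tr}(\tilde A(x)\tilde A(y))=o(D).
$$
In expectation, only $o(D)$ eigenvalues of $\langle\chi(z_u)\tilde A\rangle$ are below $p/2$. By the min-max principle, the others give as many eigenvalues of $\langle\chi(z_u)A\rangle$ that are at least $p\lambda/2\ge\lambda/W$. Let $T\to\infty$ after $n\to\infty$. ∎

**Lemma 4 (cancellation).** *Condition on the first $l$ layers. Let $Z(x)=a(x)+\kappa\,\xi\cdot H_l(x)$, where $a$ is deterministic, $0<\kappa\le1$ and $\xi$ is standard Gaussian. Let $G$ be deterministic and supported on $X_l$. Suppose that $k$ is supported in $[-3t,3t]$, has $\|k\|_1\le8$, and is orthogonal to the polynomials of degree less than $q$, where $q\in\{1,3\}$. Then*
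$$
\mathbb E\langle k(Z)G\rangle^2\le Cn^2t^q\kappa^{-q-2}\langle|G|\rangle^2+C2^{-n}\kappa^{-1}\|k\|_\infty\|G\|_\infty^2.
$$

*Proof.* Let $x,y\in X_l$. By (1), $\mathbb E|k(Z(y))|\le C/\kappa$. If $y\ne\pm x$, then $Z(x)$ given $Z(y)$ is Gaussian with standard deviation at least $c\kappa/\sqrt n$. Taylor expansion of its density gives
$$
\big|\mathbb E[k(Z(x))\mid Z(y)]\big|\le Ct^q(\sqrt n/\kappa)^{q+1}.
$$
These pairs yield the first term. The pairs $y=\pm x$ yield the second. ∎

**Lemma 5 (rank of a layer).** *There is a constant $C_0$ such that, for $0\le l\le L$,*
$$
\mathbb EN\big(\langle1_{X_l}H_lH_l^{\mathsf T}\rangle,W^{-C_0}\big)\ge(1-o(1))\,n_l.
$$

*Proof.* For $l=0$, use $\langle xx^{\mathsf T}\rangle=\mathrm{Id}$. For $l\ge1$, put $t=W^{-10}$ and define, for neurons $u,u'$ of layer $l$,
$$
k(s)=\frac1t\sum_{i=0}^3(-1)^i\binom3i1_{(0,t]}(s+it),\qquad T_{uu'}=\langle1_{X_{l-1}}k(z_u)\tau(z_{u'})\rangle.
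$$
For $u\ne u'$, condition on $\theta_{u'}$ and apply Lemma 4 with $q=3$ and $\kappa=1$. This gives $\mathbb ET_{uu'}^2\le Cn^2t^3$. Since $n^2\le W$, with high probability the off-diagonal part of $T$ has norm at most $W^2t^{3/2}=tW^{-3}$.

The function $k\tau$ is $t/2$ times a probability density on $(0,t]$. Lemma 3, with $D=1$, $A=1_{X_{l-1}}$ and $\lambda=1/2$, shows that $T_{uu}\ge t/(4W)$ with probability $1-o(1)$, uniformly in $u$. For $v$ supported on the neurons with this property,
$$
\Big(\frac t{8W}\Big)^2|v|^2\le|Tv|^2\le n_l\|k\|_\infty^2\Big\langle1_{X_{l-1}}\Big(\sum_uv_u\tau(z_u)\Big)^2\Big\rangle.
$$
With high probability, replacing $X_{l-1}$ by $X_l$ changes the right side by a negligible multiple of $|v|^2$. The min-max principle completes the proof. ∎

## Appendix B. Proof of Theorem 1

### B.1 Counting classifiers

We use two classical bounds for real polynomials of degree at most $D$ in $k$ variables. A family of $M\ge k$ such polynomials has at most $(4eDM/k)^k$ strict sign patterns [18]. Their common zero set has at most $D(2D-1)^{k-1}$ connected components, whatever their number [19].

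**Proposition 1.** *Consider a feed-forward ReLU architecture of bounded depth with $W'\le W$ parameters, including a bias for each neuron. On any $m\ge1$ inputs it produces at most $m^{W'}W^{O(W)}$ labelings. Any set of its classifiers with pairwise distances greater than $\varepsilon$ has size at most $\varepsilon^{-W'}W^{O(W)}$.*

*Proof.* Index the preactivations $z_i(\theta)$ by pairs $i=(x,u)$. Call a sign vector $s$ a *pattern* if some $\theta$ has $s_iz_i(\theta)>0$ for all $i$. Every labeling comes from a pattern: lower the output bias slightly, then perturb the hidden biases in order.

On at most $W$ inputs there are at most $W^{O(W)}$ patterns. Indeed, once the signs in the earlier layers are fixed, the next layer is given by at most $W^2$ polynomials of bounded degree.

For general $m$, choose numbers $t_i>0$ so small that the closed set
$$
C_s=\{\theta:s_iz_i(\theta)\ge t_i\text{ for all }i\}
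$$
is nonempty for every pattern $s$. These sets are disjoint. We may also require that no $\theta$ satisfies $|z_i(\theta)|=t_i$ for more than $W'$ indices, because a locally Lipschitz image of $\mathbb R^{W'}$ has measure zero in $\mathbb R^{W'+1}$.

Choose $\theta\in C_s$ whose set $I$ of tight constraints is maximal. Near $C_s$, each $z_i$ with $i\in I$ equals a polynomial $p_i$, determined by the restriction of $s$ to the inputs that occur in $I$. Let $Z$ be the connected component of $\{s_ip_i=t_i\text{ for all }i\in I\}$ that contains $\theta$.

By maximality, the other constraints are strict at every point of $Z\cap C_s$. Thus $Z\cap C_s$ is both open and closed in $Z$, and $Z\subseteq C_s$. Hence $Z$ determines $s$. There are at most $(mW+1)^{W'}$ choices of $I$, then $W^{O(W)}$ choices of the restricted pattern, and then $e^{O(W)}$ choices of $Z$. This proves the first claim.

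For the second, we use Dudley's argument [20]. If $M\ge2$ classifiers have pairwise distances greater than $\varepsilon$, then $m=\lceil2\varepsilon^{-1}\ln M\rceil$ random inputs distinguish all of them with positive probability. The first claim on the whole cube gives $\ln M=O(W^2)$. Applying it again on these $m$ inputs gives the result. ∎

Membership in $\mathcal F$ is decidable by Tarski's theorem. Round $\varepsilon$ down to a power of two and construct a maximal $\varepsilon$-separated subset of $\mathcal F$ greedily. An index in this subset describes an $\varepsilon$-approximation of any $f\in\mathcal F$. This proves Theorem 1(i). Taking $m=2^n$ also gives
$$
\log|\mathcal F|\le nW+O(W\log W),\qquad\max_{f\in\mathcal F}K(f)\le nW+O(W\log W).\tag{4}
$$

### B.2 The classifier locally determines most weights

The assumptions of Theorem 1 imply $\log W=o(n)$. Fix $\alpha\in(0,1/5)$ and put $\delta=\varepsilon^{1-3\alpha}$. Both $\delta$ and $\varepsilon/\delta$ are negligible, and $\delta\ge2^{-(1-3\alpha)n}$.

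**Proposition 2 (local rigidity).** *There are constants $C_1,C_2$ such that, with high probability, $|\theta|\le2\sqrt W$ and there is a set $I(\theta)$ of at least $(1-\alpha)W$ coordinates with the following property. If $v$ is supported on $I(\theta)$, $|v|\le W^{-C_1}$ and $d(\psi_\theta,\psi_{\theta+v})\le2\varepsilon$, then $|v|\le W^{C_2}\delta$.*

*Proof.* We use three scales $\rho=W^{-a_1}$, $r=W^{-a_2}$ and $\eta=W^{-a_3}$. The constants $a_1,a_2,a_3\ge1$ will be chosen in this order. We write $A\lesssim B$ if $A\le W^CB$ for large $n$, with $C$ **independent of $a_1,a_2,a_3$**.

The estimates below hold with high probability simultaneously for all neurons and matrix entries. There are polynomially many of these, so the cost of Markov's inequality and a union bound is absorbed by $\lesssim$.

We may assume $|\theta|\le2\sqrt W$ and, by Lemma 1, $|X\setminus X_L|\le2^{2\alpha n}$. Every function averaged below is bounded by $W^{O(1)}/\delta$. The strings outside $X_L$ therefore contribute at most $W^{O(1)}2^{-\alpha n}$, which is negligible. This allows us to insert or remove the indicators $1_{X_l}$ when using (3) and Lemma 4.

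For fixed states of the neurons, $H_l(x)$ and $z_u(x)$ are polynomials in $\theta$. For a hidden neuron $u$, separate the paths of the network that pass through $u$ from the others:
$$
\phi=\phi_u+\beta_u\tau(z_u),\qquad\beta_u=\theta_{\rm out}\cdot J_{u,L}.
$$
The polynomials $\phi_u$ and $\beta_u$ depend only on $x$ and on the states of the hidden neurons other than $u$. On the ball $|\theta|\le3\sqrt W$, all these polynomials and their first two derivatives are $\lesssim1$ in norm. Each $z_u$, being continuous, is also Lipschitz there with constant $\lesssim1$. The gradient $g=\nabla_\theta\phi$ decomposes as
$$
g=g_u+1_{\{z_u>0\}}\beta_u\nabla z_u,\qquad g_u=\nabla\phi_u+\tau(z_u)\nabla\beta_u.\tag{5}
$$
Finally, define the windows
$$
\chi_t=t^{-1}1_{(0,t]},\qquad s_t=t^{-1}\big(1_{(0,t]}-1_{(-t,0]}\big),\qquad\Lambda_t(z)=t^{-2}\max(t-|z|,0).
$$

**Step 1: three cancellations.** Let $w$ be a neuron and let $t\in\{\rho,r,\eta\}$. Let $k$ be supported in $[-t,t]$, with $\int k=0$, $\|k\|_1\le2$ and $\|k\|_\infty\le1/\delta$. Put $\kappa=t^{1/5}$ and write
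$$
\theta_w=\sqrt{1-\kappa^2}\,\theta'_w+\kappa\xi,
$$
where $\theta'_w$ and $\xi$ are independent standard Gaussians. Let $\theta^*$ be obtained from $\theta$ by deleting the term $\kappa\xi$. Except with probability $e^{-cW}$, we have $|\theta-\theta^*|\le2\kappa\sqrt W$ and $|\theta^*|\le3\sqrt W$.

Let $G(\theta,x)$ be bounded by $W^{O(1)}$ on this ball, and put $G^*(x)=G(\theta^*,x)$. Conditionally on $\theta^*$, Lemma 4 applies to $G^*$ with $q=1$. Since $(t\kappa^{-3})^{1/2}=t^{1/5}$, we obtain
$$
|\langle k(z_w)G\rangle|\lesssim t^{1/5}\big(1+\langle|G^*|\rangle\big)+\big\langle|k(z_w)|\,|G-G^*|\big\rangle.\tag{6}
$$
We apply (6) entrywise three times.

First take $w={\rm out}$, $k=s_\delta$, $t=\eta$ and $G=g$. Changing the output weights does not change any hidden state, so $|G-G^*|\lesssim\kappa$. By (3),
$$
|\langle s_\delta(\phi)g\rangle|\lesssim\eta^{1/5}.\tag{7}
$$

Next let $u$ be a hidden neuron of layer $l$, and abbreviate $H=H_{l-1}$. Take $w={\rm out}$, $k=\chi_\delta-\Lambda_\rho$, $t=\rho$ and $G=s_r(z_u)\beta_uHg^{\mathsf T}$. The factor $s_r(z_u)$ does not depend on the output weights. Hence $|G^*|\lesssim|s_r(z_u)|$ and $|G-G^*|\lesssim\kappa|s_r(z_u)|$. Since $\|s_r\|_1=2$, (3) gives a bound that is independent of $r$:
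$$
\big\|\langle(\chi_\delta-\Lambda_\rho)(\phi)\,s_r(z_u)\beta_uHg^{\mathsf T}\rangle\big\|\lesssim\rho^{1/5}.\tag{8}
$$

Finally take $w=u$, $k=s_r$, $t=r$ and $G=\Lambda_\rho(\phi)\beta_uHg_u^{\mathsf T}$. Here $|G^*|\lesssim\rho^{-1}$. The function $G$ can jump only when a hidden neuron other than $u$ changes state, so
$$
|G-G^*|\lesssim\kappa\rho^{-2}+\rho^{-1}\sum_{u'\ne u}1_{\{|z_{u'}|\le W^C\kappa\}}.
$$
By (3) and (6),
$$
\big\|\langle\Lambda_\rho(\phi)s_r(z_u)\beta_uHg_u^{\mathsf T}\rangle\big\|\lesssim r^{1/5}\rho^{-2}.\tag{9}
$$

Define two matrices with $W$ columns and one block row for each hidden neuron:
$$
M_u=\langle\chi_\delta(\phi)s_r(z_u)\beta_uHg^{\mathsf T}\rangle,\qquad\widetilde M_u=\langle\Lambda_\rho(\phi)\chi_r(z_u)\beta_u^2H(\nabla z_u)^{\mathsf T}\rangle.
$$
Equations (5), (8) and (9) give the first of the following bounds, and (3) gives the second:
$$
\|M-\widetilde M\|\lesssim\rho^{1/5}+r^{1/5}\rho^{-2},\qquad\|\widetilde M\|\lesssim1.\tag{10}
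$$

**Step 2: the diagonal blocks.** The preactivation $z_u$ depends only on $\theta_u$ and on earlier layers. Thus $\widetilde M$ is block triangular, with diagonal blocks
$$
B_u=\langle\Lambda_\rho(\phi)\chi_r(z_u)\beta_u^2HH^{\mathsf T}\rangle.
$$
Start from Lemma 5 and apply Lemma 3 twice, first to $u$ and then to the output neuron. With $\lambda=W^{-C_0-2}$, we find that
$$
B'_u=\langle1_{X_{l-1}}\Lambda_\rho(\phi)\chi_r(z_u)HH^{\mathsf T}\rangle\quad\text{satisfies}\quad\mathbb EN(B'_u,\lambda)\ge(1-o(1))\,n_{l-1}.
$$
We have $\sum_{l\le L}n_ln_{l-1}=(1-o(1))W$ and $\sum_uN(B'_u,\lambda)\le W$. Markov's inequality therefore gives $\sum_uN(B'_u,\lambda)\ge(1-\alpha)W$ with high probability.

We now insert the factor $\beta_u^2$. If $x\in X_L$ and $0<z_u(x)\le r$, then (1) gives $\operatorname{dist}(J_{u,l},\mathbb RH_l)\ge c/\sqrt{n_l}$. By (2), given the hidden layers and $\phi(x)$, the Gaussian variable $\beta_u(x)$ has standard deviation at least $c/\sqrt W$. Consequently, for $b>0$,
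$$
\mathbb E\big\langle1_{X_L}\Lambda_\rho(\phi)\chi_r(z_u)1_{\{|\beta_u|\le b\}}\big\rangle\le Cb\sqrt W.
$$
If $b$ is a fixed power of $1/W$, it follows that $B_u\succeq b^2(B'_u-E_u)$ with $\|E_u\|\lesssim b$. Choose this power, independently of $a_1,a_2,a_3$, so that $\|E_u\|\le\lambda/2$. Then, for $\lambda'=b^2\lambda/2$,
$$
\sum_uN(B_u,\lambda')\ge(1-\alpha)W.
$$

**Step 3: choosing coordinates.** We use maximal-volume selection, as in [21]. Let the columns of $U$ be orthonormal eigenvectors of $B_u$ with eigenvalue at least $\lambda'$. Choose a set $I_u$ of $N(B_u,\lambda')$ rows that maximizes $|\det U_{I_u}|$. By Cramer's rule, the entries of $UU_{I_u}^{-1}$ have absolute value at most one, so $\|U_{I_u}^{-1}\|\le W$. For $v_u$ supported on $I_u$,
$$
|B_uv_u|\ge\lambda'|U^{\mathsf T}v_u|\ge\lambda'|v_u|/W.
$$

Let $I(\theta)=\bigcup_uI_u$. For $v$ supported on this set, let $v^{(l)}$ be its part in layer $l$. Triangularity and (10) give
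$$
|v^{(l)}|\lesssim|\widetilde Mv|+\sum_{j<l}|v^{(j)}|.
$$
Since $L$ is fixed, $|v|\lesssim|\widetilde Mv|$. The exponent in this bound does not depend on $a_1$ or $a_2$. By (10), we can therefore fix $a_1$ and then $a_2$ so large that $|v|\lesssim|Mv|$. The definition of $M$ now yields
$$
r|v|\lesssim\big\langle|s_\delta(\phi)|\,|g\cdot v|\big\rangle\qquad\text{for all }v\text{ supported on }I(\theta).\tag{11}
$$

**Step 4: using the labels.** Suppose that $|v|\le\eta$ and $d(\psi_\theta,\psi_{\theta+v})\le2\varepsilon$. Let $W^C$ exceed the Lipschitz constants of all the $z_u$. Let $\mathcal B$ consist of the strings where the two classifiers differ, together with those where some hidden neuron has $|z_u|\le W^C\eta$. The second set does not depend on $v$, so (3) gives, simultaneously for all such $v$,
$$
\langle|s_\delta(\phi)|1_{\mathcal B}\rangle\lesssim\varepsilon/\delta+\eta,\qquad\langle|s_\delta(\phi)|\rangle\lesssim1.
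$$
If $x\notin\mathcal B$ and $|\phi(x)|\le\delta$, no hidden neuron changes state between $\theta$ and $\theta+v$. Taylor's formula gives
$$
0\le\psi(x)\phi_{\theta+v}(x)\le\delta+\psi(x)\,g(x)\cdot v+W^{C'}|v|^2.
$$
Thus $|g\cdot v|-\psi\,g\cdot v\lesssim\delta+\eta|v|$ at such strings. On $\mathcal B$ the same difference is $\lesssim|v|$. Multiply by $|s_\delta(\phi)|$, average, and use $\psi|s_\delta(\phi)|=s_\delta(\phi)$ together with (7):
$$
\big\langle|s_\delta(\phi)|\,|g\cdot v|\big\rangle\lesssim\delta+\big(\eta^{1/5}+\varepsilon/\delta\big)|v|.\tag{12}
$$
Combine (11) and (12). Since $\varepsilon/\delta$ is negligible, for $a_3$ large enough the last term is absorbed by the left side of (11). We obtain $r|v|\lesssim\delta$, which proves the proposition with $C_1=a_3$. ∎

### B.3 Completion of the proofs

Let $\mathcal G$ be the event of Proposition 2, and fix $f$. Cover the ball $|\theta|\le2\sqrt W$ by $W^{O(W)}$ axis-parallel cubes of diameter $W^{-C_1}$. Fix one cube and one of the at most $2^W$ possible sets $I$. Consider the parameters in this cube that belong to $\mathcal G$, have $I(\theta)=I$ and satisfy $d(\psi_\theta,f)\le\varepsilon$.

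By Proposition 2, this set meets each translate of the coordinate subspace $\mathbb R^I$ in a set of diameter at most $W^{C_2}\delta$. By Fubini's theorem, its volume is at most $(W^{C_2}\delta)^{|I|}$. The Gaussian density is at most one, so
$$
\mathbb P\big(\mathcal G\text{ and }d(\psi,f)\le\varepsilon\big)\le W^{O(W)}\delta^{(1-\alpha)W}\le\varepsilon^{(1-5\alpha)W}.
$$
Since $\alpha$ is arbitrary, this proves Theorem 1(ii).

At most $\varepsilon^{-(1-2\gamma)W}$ functions have complexity at most $(1-2\gamma)W\log(1/\varepsilon)$. A union bound over them, together with part (i), proves the convergence in Theorem 1.

For Corollary 1, take $\varepsilon=2^{-n}$. Part (ii) shows that any family of at most $2^{(1-2\gamma)nW}$ classifiers has total probability $o(1)$. This gives all three lower bounds, since the family $\{f:P(f)\ge2^{-(1-2\gamma)nW}\}$ has at most that size. The upper bounds follow from (4) and from $\mathbb P\big(P(\psi)\le2^{-n}/|\mathcal F|\big)\le2^{-n}$.

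For Corollary 2, there are $W^{O(W)}$ possible architectures. By Proposition 1, all their classifiers are covered by $\varepsilon^{-(1-\gamma)W}W^{O(W)}$ balls of radius $\varepsilon$. Apply part (ii), with $2\varepsilon$ and $\gamma/2$, to their centers. ∎

## Appendix C. Proof of Theorem 2

Put $\ell=\log m\le n$, and use Lemma 1 with $\alpha=1/2$. We write $\operatorname{Ent}$ for Shannon entropy in bits. We use the matrix Chernoff bound [22, Theorem 5.1.1]: independent positive semidefinite matrices $A_j$ of size at most $m$ and norm at most $R$ satisfy
$$
\mathbb E\Big\|\sum_jA_j\Big\|\le2\Big\|\sum_j\mathbb EA_j\Big\|+R\ln m.\tag{13}
$$

**Step 1: reduction to entropy.** There is a set $S\subseteq\{x:x_1=1\}$ of $m$ strings such that
$$
1-(x\cdot y/n)^2\ge c/\ell\quad(x\ne y\text{ in }S),\qquad\sum_{x,y\in S}(x\cdot y/n)^2\le2(m+m^2/n).\tag{14}
$$
Indeed, a uniformly random such set satisfies the second bound with probability at least $1/2$. If $m\le e^{n/20}$, Hoeffding's inequality gives $|x\cdot y|\le n/2$ for all its distinct pairs with high probability. For larger $m$, the first bound follows from $y\ne\pm x$.

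We will prove
$$
\operatorname{Ent}(\psi|_S)\ge cm/\ell^{11}.\tag{15}
$$
To see that this suffices, multiply the strings of $S$ coordinatewise by one independent uniform string, obtaining $S'$. By symmetry, this does not change the entropy. Let $f$ attain $K_\varepsilon(\psi)$. Each string of $S'$ is uniform, so $f$ and $\psi$ differ there with probability at most $\varepsilon$. With $h$ the binary entropy, Kraft's inequality gives
$$
\operatorname{Ent}(\psi|_{S'}\mid S')\le\operatorname{Ent}(f)+mh(\varepsilon)\le\mathbb EK_\varepsilon(\psi)+o(m/\ell^{11}).
$$
For fixed $n$, as the widths tend to infinity, $(\phi(x))_{x\in X}$ converges in law to a Gaussian vector with positive variances [23]. The law of its signs then converges, so (15) also holds in that limit.

**Step 2: high frequencies.** Write $\hat H=H/|H|$ and put $\omega=C\ell$, with $C$ large. By (1) and (14), distinct $x,y\in S\cap X_l$ satisfy $|\hat H_l(x)\pm\hat H_l(y)|^2\ge c/\ell$. For a standard Gaussian vector $\zeta$, consider
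$$
\big(\cos(\omega\,\zeta\cdot\hat H_l(x))\big)_{x\in S\cap X_l},\qquad\big(\sin(\omega\,\zeta\cdot\hat H_l(x))\big)_{x\in S\cap X_l}.
$$
The off-diagonal entries of their second-moment matrices are
$$
\tfrac12\big(e^{-\omega^2|\hat H_l(x)-\hat H_l(y)|^2/2}\pm e^{-\omega^2|\hat H_l(x)+\hat H_l(y)|^2/2}\big),
$$
and have absolute value at most $1/m$. Both matrices are therefore $\preceq2\,\mathrm{Id}$.

**Step 3: the inputs of the last hidden layer.** Let $Y$ have rows $H_{L-1}(x)$ for $x\in S\cap X_{L-1}$, and put $D=\min(m,n_{L-1})$. We claim that its nuclear norm satisfies
$$
\mathbb E\|Y\|_*^2\ge cmD/\ell^5.\tag{16}
$$
If $L=1$, delete the bias column and apply Hölder's inequality $(\sum s_i)^2\ge(\sum s_i^2)^3/\sum s_i^4$ to the singular values. The claim follows from (14).

If $L\ge2$, define $T_{xu}=-\cos(\omega\,\theta_u\cdot\hat H_{L-2}(x))$ for $x\in S\cap X_{L-2}$ and $u$ in layer $L-1$, and append a zero column. Step 2 and (13) give $\mathbb E\|T\|^2\le C(n_{L-1}+m\ell)$.

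For a standard Gaussian $Z$, integration by parts gives
$$
-\mathbb E[\tau(Z)\cos\omega Z]=(2\pi)^{-1/2}\omega^{-2}+O(\omega^{-3}).
$$
Hence
$$
\mathbb E\sum_{x\in S\cap X_{L-2}}H_{L-1}(x)\cdot T_x\ge cm\sqrt{n_{L-1}}\,\omega^{-2}.
$$
By Cauchy-Schwarz and Lemma 1, removing the strings outside $X_{L-1}$ costs at most $Cm\sqrt{n_{L-1}}\,2^{-n/4}$. The remaining sum is at most $\|Y\|_*\|T\|$. Another application of Cauchy-Schwarz proves (16).

**Step 4: an information inequality.** Condition on the first $L-1$ layers and write $H=H_{L-1}$. Let $Y=U\Sigma V^{\mathsf T}$ be a reduced singular value decomposition, and let $b_x$ be the rows of $UV^{\mathsf T}$. Then
$$
b_x\cdot H(x)\ge0,\qquad\sum_xb_x\cdot H(x)=\|Y\|_*,
$$
and $\Pi=(b_x\cdot b_y)_{x,y}$ is a projection of trace at most $2D$.

For $u$ in layer $L$, write $\theta_u=\sqrt{1-\omega^{-2}}\,\theta'_u+\xi_u/\omega$ with independent standard Gaussians $\theta'_u,\xi_u$. Let $a_u$ be the corresponding coordinate of $\theta_{\rm out}$. Define $F=(F_u)_u$ by
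$$
F_u=\frac{a_u}{\sqrt{n_L}}\sum_{x\in S\cap X_{L-1}}\psi(x)\sin\big(\omega\,\theta'_u\cdot\hat H(x)\big)\,b_x.
$$
Given $\theta'$ and $\theta_{\rm out}$, the vector $F$ is a function of $\psi|_S$, and $\xi=(\xi_u)_u$ is standard Gaussian.

On an event of probability $p$, the conditional mean $\bar\xi$ of $\xi$ satisfies $|\bar\xi|^2\le2\ln(1/p)$. This follows from Jensen's inequality $e^{v\cdot\bar\xi}\le e^{|v|^2/2}/p$ with $v=\bar\xi$. Applying this to each possible labeling and using Cauchy-Schwarz, we obtain
$$
\big(\mathbb E[F\cdot\xi]\big)^2\le2\operatorname{Ent}(\psi|_S)\;\mathbb E|F|^2.\tag{17}
$$

**Step 5: the norm of $F$.** Let $R_u$ be the diagonal matrix of the sines in $F_u$, and let $\Delta=\operatorname{diag}(\Pi_{xx}+D/m)$. Since $\operatorname{tr}\Delta\le3D$,
$$
|F|^2\le3D\,\Big\|\sum_u\frac{a_u^2}{n_L}\Delta^{-1/2}R_u\Pi R_u\Delta^{-1/2}\Big\|.
$$
Step 2 and the Schur product theorem give $\mathbb E[R_u\Pi R_u]\preceq2\Delta$. Each summand has norm at most $a_u^2m/(Dn_L)$. Apply (13) conditionally on the $a_u$, and use $\mathbb E\max_ua_u^2\le C\ln n_L$:
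$$
\mathbb E|F|^2\le CD\Big(1+\ell\,\frac{m\ln n_L}{Dn_L}\Big)\le CD\ell^2.\tag{18}
$$
The last inequality uses $m\le Dn_L$ when $n_L\le m$, and the monotonicity of $(\ln t)/t$ otherwise.

**Step 6: the correlation of $F$ with $\xi$.** Fix $x$ and $u$. Let $Z,Z',\zeta$ be the inner products of $\hat H(x)$ with $\theta_u,\theta'_u,\xi_u$, and put $t=\sigma_w|H(x)|\in[c,C]$. Then
$$
|H_L(x)|^2=A+t^2\tau(Z)^2/n_L,
$$
where $A\ge0$ is independent of $(Z',\zeta)$ and lies in $[c,C]$ with probability at least $1/2$.

The label $\psi(x)$ depends on $\xi_u$ only through $\zeta$. Averaging $a_u\psi(x)$ over the output weights gives $\sqrt{2/\pi}$ times the $u$-th coordinate of $\hat H_L(x)$, interpreted as zero if $H_L(x)=0$. After summing over $u$, the contribution of $x$ to $\mathbb E[F\cdot\xi]$ is therefore
$$
\sqrt{2/\pi}\,\big(b_x\cdot\hat H(x)\big)\,\mathbb E\big[f_A(Z)\sin(\omega Z')\,\zeta\big],\qquad f_A(z)=\frac{t\tau(z)}{\sqrt{A+t^2\tau(z)^2/n_L}}.
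$$

Fix $A>0$. Put $\omega'=\sqrt{\omega^2-1}$, and let $\mu$ be the standard Gaussian density. Integrate by parts in $\zeta$ and use $\mathbb E[\sin\omega Z'\mid Z]=e^{-1/2}\sin\omega'Z$. The last expectation becomes
$$
\frac{e^{-1/2}}\omega\int_0^\infty f'_A(z)\mu(z)\sin(\omega'z)\,dz\ \ge\ \frac{e^{-1/2}}{\omega\omega'}\int_0^\infty(1-\cos\omega'z)\,z\,f'_A(z)\mu(z)\,dz,
$$
where we integrated by parts again and used $f''_A\le0$ on $(0,\infty)$. Thus the expectation is nonnegative, also for $A=0$ by dominated convergence. For $A\in[c,C]$ it is at least $c/\omega^2$. Summing over $x$ gives
$$
\mathbb E[F\cdot\xi]\ge c\|Y\|_*/\ell^2.
$$

By (17) and (18), the entropy given the first $L-1$ layers is at least $c\|Y\|_*^2/(D\ell^6)$. Conditioning does not increase entropy on average, so (16) proves (15). ∎
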